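# R-Superlinear Convergence of the BFGS Multiplier Method for Almost All Right-Hand Sides When the Dual Gradient Is Only Lipschitzian

Claude

*Autonomous unpublished manuscript*

**Abstract**—The multiplier method with a constant penalty parameter, exact subproblem solutions, BFGS updates of the multipliers, and a Wolfe line search is studied for problems with $\nu$ constraints and data that need not be twice differentiable. For almost all admissible right-hand sides, the error after $k$ iterations is shown to be at most $k^{-(1/\max\{2,\nu\}-o(1))k}$. The result is global for convex problems with a nonempty bounded solution set. It holds locally, for a large enough penalty parameter, for nonconvex problems with Lipschitzian derivatives under the linear independence and strong second-order conditions. For $\nu\ge2$, the exponent is attained in an example, from suitable starting points, on a set of right-hand sides of positive measure. These facts follow from analogous results for the standard BFGS method applied to linear perturbations of a convex function with a locally Lipschitzian gradient.

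**Keywords:** mathematical programming problem, augmented Lagrangian, multiplier method, BFGS method, Lipschitzian derivatives, superlinear convergence.

## 1. INTRODUCTION. THE MULTIPLIER METHOD AND ITS BFGS VERSION

We deal with the family of mathematical programming problems

$$f(x)\longrightarrow\min,\quad h(x)=b_1,\quad g(x)\le b_2,\quad x\in X. \tag{1.1}$$

Here, $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$, $g:\mathbb R^n\to\mathbb R^m$, and the right-hand side $b=(b_1,b_2)$ ranges over $\mathbb R^\nu$, where $\nu=l+m$. The dual variable is $w=(\lambda,\mu)\in\mathbb R^\nu$, and $L(x,w)=f(x)+\langle\lambda,h(x)\rangle+\langle\mu,g(x)\rangle$. Norms of vectors are Euclidean, norms of matrices are spectral, and "almost all" refers to the Lebesgue measure. Two settings are considered.

(C) The set $X$ is closed and convex, $f$ and the components of $g$ are convex, and $h$ is affine. For some $b$, the solution set is nonempty and bounded. No smoothness is assumed.

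(L) The data have Lipschitzian first derivatives near a stationary point $\bar x$ of the problem with $b=0$, and $X$ is a sufficiently small closed ball centered at $\bar x$. The gradients of the equality constraints and active inequality constraints are linearly independent at $\bar x$. The multiplier $\bar w=(\bar\lambda,\bar\mu)$ satisfies the strong second-order sufficient condition: $\langle H\xi,\xi\rangle>0$ for every $H$ in the Clarke differential of $\frac{\partial L}{\partial x}(\cdot,\bar w)$ at $\bar x$ and every $\xi\neq0$ such that $h'(\bar x)\xi=0$ and $g_i'(\bar x)\xi=0$ whenever $\bar\mu_i>0$.

For a penalty parameter $c>0$, introduce the augmented Lagrangian

$$L_c(x,w;b)=f(x)+\frac1{2c}\left(\|\lambda+c(h(x)-b_1)\|^2+\|\max\{0,\mu+c(g(x)-b_2)\}\|^2-\|w\|^2\right)$$

and the convex dual function

$$\varphi_b(w)=-\min_{x\in X}L_c(x,w;b). \tag{1.2}$$

Wherever $\varphi_b$ is differentiable, a minimizer $x$ in (1.2) supplies its gradient, which equals $-(h(x)-b_1,\ \max\{g(x)-b_2,-\mu/c\})$. The classical multiplier method is the iteration $w^{k+1}=w^k-c\varphi_b'(w^k)$ (see [1, 2]).

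In setting (L), Izmailov and Kurennoy [3] proved that this method converges locally at a linear rate, and superlinearly if the penalty parameter is driven to infinity. The same alternative appears under weaker regularity assumptions in [4, 5]. As pointed out in [3], the growing penalty makes the subproblems ill conditioned, while the linearly constrained Lagrangian method avoids this growth only by using constrained subproblems.

For smooth problems, there is a traditional way out: one keeps $c$ constant and updates the multipliers by a Newton or quasi-Newton step (see [1] and, for the related variable metric proximal methods, [6, 7]). We ask whether this device still works when there are no second derivatives.

The BFGS method for a convex function $\varphi$ starts from a point $w^0$ and a symmetric positive definite matrix $B_0$. With $r^k=\varphi'(w^k)$, it sets $w^{k+1}=w^k+s^k$, where

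$$\begin{gathered}d^k=-B_k^{-1}r^k,\qquad s^k=\alpha_kd^k,\qquad y^k=r^{k+1}-r^k,\\ B_{k+1}=B_k-\frac{B_ks^k(B_ks^k)^{\mathrm T}}{\langle B_ks^k,s^k\rangle}+\frac{y^k(y^k)^{\mathrm T}}{\langle y^k,s^k\rangle}.\end{gathered} \tag{1.3}$$

The step size $\alpha_k>0$ satisfies the Wolfe conditions

$$\varphi(w^{k+1})\le\varphi(w^k)+\sigma_1\langle r^k,s^k\rangle,\qquad \langle r^{k+1},s^k\rangle\ge\sigma_2\langle r^k,s^k\rangle \tag{1.4}$$

with fixed $\sigma_1\in(0,1/2)$ and $\sigma_2\in(\sigma_1,1)$. The value $\alpha_k=1$ is taken whenever it satisfies (1.4). By the *BFGS multiplier method*, we mean this process applied to $\varphi_b$.

The global convergence of the BFGS method on smooth convex functions is due to Powell [8]. The standard proof of its superlinear convergence needs the relative deviations of $y^k$ from $\varphi''(w^*)s^k$ to be summable, where $w^*$ is the minimizer (see Byrd and Nocedal [9]). Under Lipschitz-type conditions on the Hessian, rates of the form $(C/k)^{k/2}$ were obtained in [10, 11]. A weaker modulus of continuity of the Hessian is allowed for a related method in [12].

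The closest earlier result is that of Griewank [13]. He proved R-superlinear convergence for uniformly convex functions whose gradient is Lipschitzian and strictly differentiable at $w^*$. However, a Lipschitzian gradient may be strictly differentiable nowhere. For example, let $\varphi''$ on the real line take the values 1 and 2, each on a set of positive measure in every interval.

In Section 3, we consider an arbitrary convex function with a locally Lipschitzian gradient. For almost every linear perturbation of this function that has bounded level sets, and for all $w^0$ and $B_0$, we prove that

$$\limsup_{k\to\infty}\frac{\ln\|w^k-w^*\|}{k\ln k}\le-\frac1{\max\{2,\nu\}}. \tag{1.5}$$

If the method stops with $r^k=0$, such estimates are regarded as fulfilled. Thus, the accuracy $\varepsilon$ is reached in at most

$$(\max\{2,\nu\}+o(1))\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}$$

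iterations. The method is not modified in any way, and neither strong convexity nor semismoothness is assumed.

In Section 4, we derive (1.5) for the BFGS multiplier method with a constant penalty parameter. In setting (C), it holds from any starting point for almost all feasible $b$. In setting (L), it holds locally for large $c$ and almost all small $b$.

In Section 5, we show that, for $\nu\ge2$, the constant in (1.5) cannot be improved in a statement covering all starting points. We also show that the exceptional set of right-hand sides cannot be removed.

The argument has two sources. One is quantitative differentiation in the spirit of Dorronsoro [14]: at almost every point, the linear approximations of a Lipschitzian mapping change little from one scale to the next. This gives no rate at which they approach their limit, so an analysis based on a single reference matrix is insufficient. The other source is Theorem 1 in Section 2. It bounds the number of slow BFGS steps in terms of the differences between *consecutive* secant matrices.

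## 2. ABSTRACT BFGS SCHEME WITH A VARIABLE SECANT MATRIX

No objective function is involved in this section. Let nonzero vectors $r^k\in\mathbb R^\nu$, scalars $\alpha_k>0$, and symmetric positive definite matrices $B_k$ be related by (1.3). Suppose that

$$y^k=A_ks^k,\qquad (1+\delta_k)^{-1}A_k\preceq A_{k+1}\preceq(1+\delta_k)A_k,\qquad k=0,1,\dots, \tag{2.1}$$

where the matrices $A_k$ are symmetric positive definite and $\delta_k\ge0$. Set

$$E_k=\langle B_k^{-1}r^k,r^k\rangle,\qquad q_k=\frac{\langle B_ks^k,s^k\rangle}{\langle y^k,s^k\rangle}.$$

Logarithms of determinants are a customary tool for the BFGS method (see [8–10]). For constant $A_k=A$, the eigenvalues of $A^{-1}B_k$ are known to move toward 1 (see [15]). We evaluate the characteristic polynomial at the complex point $1+i\eta$, which detects this motion on the scale $\eta$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let* (1.3) *and* (2.1) *hold, and let $\tau_0$ be the largest eigenvalue of $A_0^{-1}B_0$. Then, for every $\eta\in(0,1/4]$ and every $K\ge1$, the number of indices $k<K$ such that*

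$$\alpha_k=1,\qquad \frac12\le q_k\le2,\qquad E_{k+1}>700\eta^2E_k \tag{2.2}$$

*does not exceed*

$$C_0\nu\left(\ln\frac{2+\tau_0}{\eta}+\sum_{k<K}\ln\Big(1+\frac{\delta_k}{\eta}\Big)\right). \tag{2.3}$$

**Proof.** Set $z=1+i\eta$. For all $t>0$, we have

$$\frac1{|t-z|}\le\frac1\eta,\qquad \frac t{|t-z|}\le1+\frac{|z|}{\eta}\le\frac2\eta. \tag{2.4}$$

Given symmetric positive definite $A$ and $B$ and a vector $r\ne0$, put $T=B^{1/2}A^{-1}B^{1/2}$ and $\xi=B^{-1/2}r/\|B^{-1/2}r\|$. Let $P$ be the probability measure that assigns to each eigenvalue of $T$ the squared norm of the projection of $\xi$ onto its eigenspace. Define

$$\Psi(A,B)=\ln|\det(T-zI)|,\qquad \rho(A,B,r)=\xi^{\mathrm T}(T-zI)^{-1}\xi=\int\frac{dP(t)}{t-z}.$$

Then $\Psi\ge\nu\ln\eta$ and $\eta|\rho|\le1$. Also, $\rho\ne0$ because $\operatorname{Im}\rho>0$. We write $\rho_k=\rho(A_k,B_k,r^k)$ and $\rho_k^+=\rho(A_k,B_{k+1},r^{k+1})$.

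The matrix $T$ is similar to $A^{-1}B$, and

$$\rho=\frac{r^{\mathrm T}(BA^{-1}B-zB)^{-1}r}{r^{\mathrm T}B^{-1}r}.$$

Hence, $\Psi$ and $\rho$ are invariant under linear changes of variables, as is scheme (1.3). In Steps 1 and 2, we can therefore assume that $A_k=I$, so that $y^k=s^k$. Scaling all the vectors, we also assume that $\|s^k\|=1$. There, we omit the index $k$ and mark the next iterate with a plus sign.

*Step 1: the effect of the update.* Since $r$ is parallel to $Bs$, we have $B_+=\hat B+ss^{\mathrm T}$, where $\hat B=B-rr^{\mathrm T}/E$ and $\hat Bs=0$. Furthermore,

$$r^{\mathrm T}(B-zI)^{-1}r=E\int\frac{t\,dP(t)}{t-z}=E(1+z\rho). \tag{2.5}$$

Consequently, $\det(\hat B-zI)=-z\rho\det(B-zI)$. The matrices $\hat B$ and $B_+$ coincide on $s^\perp$ and have the eigenvalues 0 and 1, respectively, on $s$. Thus, $\det(B_+-zI)=(1-z)\rho\det(B-zI)$, that is,

$$\Psi(A_k,B_{k+1})=\Psi(A_k,B_k)+\ln(\eta|\rho_k|). \tag{2.6}$$

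*Step 2: two consecutive small decreases of $\Psi$ force a fast step.* We claim that

$$\alpha_k=1,\quad \tfrac12\le q_k\le2,\quad \eta|\rho_k|\ge0.999,\quad \eta|\rho_k^+|\ge\tfrac12\quad\Longrightarrow\quad E_{k+1}\le700\eta^2E_k. \tag{2.7}$$

Under these hypotheses, $r=-Bs$, $E=q$, and $r^+=r+s$. With $\Pi=I-ss^{\mathrm T}$, we have

$$\langle r,s\rangle=-q,\qquad \langle r^+,s\rangle=1-q,\qquad \Pi r^+=\Pi r=(I-qB^{-1})r.$$

By (2.5) and the Sherman–Morrison formula,

$$r^{\mathrm T}(\hat B-zI)^{-1}r=-q-\frac q{z\rho}.$$

The direction $s$ contributes $-q^2/z$ to this expression. When $(\hat B,r)$ is replaced by $(B_+,r^+)$, this contribution becomes $(1-q)^2/(1-z)$, while that of $s^\perp$ is unchanged. Applying (2.5) to the new pair, we obtain the identity

$$E_+(1+z\rho^+)=\frac{(1-q)^2}{1-z}+\frac{q(q-z)}z-\frac q{z\rho}.$$

Put $D=|1-q|$. The modulus of the left-hand side is at least $E_+/(4\eta)$. The modulus of the right-hand side is at most $D^2/\eta+2D+6\eta$. Therefore,

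$$E_+\le8D^2+28\eta^2. \tag{2.8}$$

It remains to estimate $D$. Since $B_+^{-1}=\Pi B^{-1}\Pi+ss^{\mathrm T}$ and $\int t^{-1}dP=\|s\|^2/E=1/q$, we have

$$E_+\ge q\int\Big(1-\frac qt\Big)^2dP,\qquad \int\Big(1-\frac qt\Big)dP=0. \tag{2.9}$$

Let $W=[1-\eta,1+\eta]$ and $\pi=1-P(W)$. Outside $W$, we have $|t-z|\ge\sqrt2\eta$. Hence, $0.999\le1-\pi(1-1/\sqrt2)$, and so $\pi\le1/256$. On $W$, the function $1-q/t$ differs from $1-q$ by at most $3\eta$. By (2.9) and the Cauchy–Schwarz inequality,

$$(1-\pi)(D-3\eta)\le\left|\int_W\Big(1-\frac qt\Big)dP\right|=\left|\int_{\mathbb R\setminus W}\Big(1-\frac qt\Big)dP\right|\le\Big(\frac{E_+}{128}\Big)^{1/2}.$$

It follows that $D^2\le18\eta^2+E_+/16$. Substitution in (2.8) gives $E_+\le344\eta^2\le688\eta^2E$, which proves (2.7).

*Step 3: the change of the secant matrix.* Let $T$ and $\tilde T$ correspond to $(A_k,B_{k+1})$ and $(A_{k+1},B_{k+1})$, respectively. By (2.1),

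$$(1+\delta_k)^{-1}T\preceq\tilde T\preceq(1+\delta_k)T.$$

The ordered eigenvalues of these matrices thus satisfy $|\tilde t-t|\le\delta_kt$, and (2.4) yields

$$\Psi(A_{k+1},B_{k+1})\le\Psi(A_k,B_{k+1})+2\nu\ln(1+\delta_k/\eta). \tag{2.10}$$

Next, $\tilde T-T=T^{1/2}ZT^{1/2}$ with $\|Z\|\le\delta_k$. By (2.4),

$$\|T^{1/2}(T-zI)^{-1}\|\le\frac{\sqrt2}{\eta},\qquad \|(\tilde T-zI)^{-1}T^{1/2}\|\le\frac{\sqrt{2(1+\delta_k)}}{\eta}.$$

The resolvent identity now shows that

$$\eta|\rho_{k+1}-\rho_k^+|\le3\delta_k/\eta\quad\text{if }\delta_k\le1. \tag{2.11}$$

*Step 4: counting.* Denote the expression in the outer parentheses in (2.3) by $\Sigma$. Summing (2.6) and (2.10) and using $\Psi(A_0,B_0)\le\nu\ln(2+\tau_0)$, we find that

$$\sum_{k\le K}\ln\frac1{\eta|\rho_k|}\le2\nu\Sigma.$$

All the terms are nonnegative. Hence, at most $2000\nu\Sigma$ indices $k\le K$ satisfy $\eta|\rho_k|<0.999$. In addition, at most $11\Sigma$ indices $k<K$ satisfy $\delta_k>\eta/10$. By (2.7) and (2.11), every index with property (2.2) satisfies $\eta|\rho_k|<0.999$, or $\eta|\rho_{k+1}|<0.999$, or $\delta_k>\eta/10$. The theorem is proved.

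No bounds on $B_k$ or $B_k^{-1}$ were used. This matters because such bounds are not available in the next section.

## 3. CONVERGENCE RATE OF THE BFGS METHOD FOR FUNCTIONS WITH LIPSCHITZIAN GRADIENTS

Let $p\ge1$. We call the gradient $\varphi'$ *$p$-linearizable* at $w^*$ if there exist symmetric matrices $J_j$ and scalars $\beta_j\ge0$ with $\sum_j\beta_j^p<\infty$ such that, for all large integers $j$,

$$\|\varphi'(w^*+v)-\varphi'(w^*)-J_jv\|\le\beta_j2^{-j}\quad\text{whenever }\|v\|\le2^{-j}. \tag{3.1}$$

Comparing two adjacent scales, we see that

$$\|J_{j+1}-J_j\|\le2\beta_j+\beta_{j+1}. \tag{3.2}$$

The property is preserved when a linear function is added to $\varphi$. It is also preserved, with a shift of the index $j$, under a nonsingular affine change of variables.

**Theorem 2.** *Let $\varphi:\mathbb R^\nu\to\mathbb R$ be convex and have a locally Lipschitzian gradient on an open set $\Omega$. Let the level set $S=\{w\mid\varphi(w)\le\varphi(w^0)\}$ be a compact subset of $\Omega$. Assume that, at a minimizer $w^*$, the gradient is $p$-linearizable and differentiable with a nonsingular derivative.*

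*Then, for every symmetric positive definite $B_0$, every sequence generated by the BFGS method satisfies*

$$\limsup_{k\to\infty}\frac{\ln\|w^k-w^*\|}{k\ln k}\le-\frac1p,$$

*and $\alpha_k=1$ for all but $o(K)$ of the indices $k<K$.*

**Proof.** Step sizes satisfying (1.4) exist because $\varphi$ is continuously differentiable near the compact set $S$. We assume that $r^k\neq0$ for all $k$. By affine invariance, we can take $w^*=0$, $\varphi(0)=0$, and $\varphi''(0)=I$. Below, $C$ stands for positive constants independent of $k$ and $K$.

*Step 1: most steps are unit steps.* This part adapts the argument of Byrd and Nocedal [9]. On $S$, the quantities $\|w\|$, $\|\varphi'(w)\|$, and $\sqrt{\varphi(w)}$ are equivalent up to constant factors. This follows from the Taylor expansion near 0 and from convexity and compactness elsewhere. Put

$$e_k=\sqrt{\varphi(w^k)},\qquad \gamma_k=\frac{-\langle r^k,s^k\rangle}{\|r^k\|\|s^k\|},\qquad \kappa_k=-\ln\gamma_k,\qquad t_k=\frac{\|B_ks^k\|^2}{\langle B_ks^k,s^k\rangle}.$$

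The sequence $\{e_k\}$ decreases, so $\|s^k\|\le Ce_k$. Since $\varphi$ is convex and $\varphi'$ is Lipschitzian near $S$, we have $\|y^k\|^2\le C\langle y^k,s^k\rangle$. The second condition in (1.4) gives

$$(1-\sigma_2)\gamma_k\|r^k\|\|s^k\|\le\langle y^k,s^k\rangle\le C\|s^k\|^2.$$

Together with the first condition, this implies

$$\|s^k\|\ge\frac{\gamma_ke_k}C,\qquad \langle y^k,s^k\rangle\ge\frac{\gamma_k\|s^k\|^2}C,\qquad e_k^2-e_{k+1}^2\ge\frac{\gamma_k^2e_k^2}C. \tag{3.3}$$

Let $\psi(B)=\operatorname{tr}B-\ln\det B>0$ and $\omega(t)=t-1-\ln t\ge0$. Using $\det B_{k+1}=q_k^{-1}\det B_k$ and $\langle B_ks^k,s^k\rangle=t_k\gamma_k^2\|s^k\|^2$, we obtain

$$\psi(B_{k+1})-\psi(B_k)=a_k-\omega(t_k)-2\kappa_k,\qquad a_k=\frac{\|y^k\|^2}{\langle y^k,s^k\rangle}-1-\ln\frac{\langle y^k,s^k\rangle}{\|s^k\|^2}.$$

By (3.3), $a_k\le C_1+\kappa_k$ for some $C_1>0$. Hence, $\sum_{k<K}\kappa_k=O(K)$. In particular, $\gamma_k$ does not tend to zero, and (3.3) shows that $e_k\to0$.

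Differentiability at 0 now gives $y^k-s^k=o(e_k)$. Along the indices with $\kappa_k\le2C_1$, this difference is $o(\|s^k\|)$, and so $a_k\to0$. For the other indices, $a_k\le3\kappa_k/2$. Summing again, we conclude that

$$\sum_{k<K}(\omega(t_k)+\kappa_k)=o(K). \tag{3.4}$$

Therefore, $t_k\to1$ and $\gamma_k\to1$ along a set $\mathcal K$ of indices of density one. Along $\mathcal K$, we have $q_k\to1$ and

$$\frac{\|r^k+d^k\|^2}{\|d^k\|^2}=t_k^2\gamma_k^2-2t_k\gamma_k^2+1\to0.$$

Since $r^k=w^k+o(e_k)$, it follows that

$$w^k+d^k=o(e_k),\qquad E_k=-\langle r^k,d^k\rangle=(2+o(1))e_k^2,\qquad k\in\mathcal K. \tag{3.5}$$

As $\sigma_1<1/2$, the unit step satisfies (1.4) for all large $k\in\mathcal K$.

*Step 2: the choice of secant matrices.* Take $C_2$ such that $\|w\|\le C_2\sqrt{\varphi(w)}$ on $S$. Define the nondecreasing sequence of integers $j(k)$ by

$$2^{-j(k)-1}<C_2e_k\le2^{-j(k)}.$$

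By (3.1) and differentiability, $J_j\to I$. Discarding finitely many iterations, we assume that $j(0)\ge1$ and that (3.1) and the inequalities $I/2\preceq J_j\preceq2I$ hold for all $j\ge j(0)$. With $J=J_{j(k)}$, set

$$A_k=J-\frac{Js^k(Js^k)^{\mathrm T}}{\langle Js^k,s^k\rangle}+\frac{y^k(y^k)^{\mathrm T}}{\langle y^k,s^k\rangle}.$$

This matrix is positive definite, $A_ks^k=y^k$, and $\|A_k\|\le C$. By (3.3), $\det A_k\ge\gamma_k/C$, whence $\|A_k^{-1}\|\le C/\gamma_k$. Moreover,

$$\|A_k-J\|\le C\frac{\|y^k-Js^k\|}{\|s^k\|}\le C\frac{\beta_{j(k)}}{\gamma_k}.$$

If the middle fraction is at most $1/4$, the first inequality follows from the Lipschitz continuity of $y\mapsto yy^{\mathrm T}/\langle y,s\rangle$ on the ball $\|y-Js\|\le1/4$, where $\|s\|=1$. Otherwise, it follows from the boundedness of $A_k$ and $J$. The second inequality follows from (3.1) and (3.3).

Thus, (2.1) holds with

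$$\delta_k=\|A_{k+1}-A_k\|\max\{\|A_k^{-1}\|,\|A_{k+1}^{-1}\|\}\le C(\gamma_k\gamma_{k+1})^{-4}u_k,$$

where

$$u_k=\gamma_k^2\beta_{j(k)}+\gamma_{k+1}^2\beta_{j(k+1)}+\|J_{j(k+1)}-J_{j(k)}\|.$$

Consequently, for every $\eta>0$,

$$\ln(1+\delta_k/\eta)\le4(\kappa_k+\kappa_{k+1})+Cu_k/\eta. \tag{3.6}$$

Summing the last inequality in (3.3) over the indices with a given value $j(k)=j$, we obtain $\sum_{k:\,j(k)=j}\gamma_k^2\le C$ uniformly in $j$. Then (3.2) and the Hölder inequality give

$$\sum_{k<K}u_k\le C\sum_{j=j(0)}^{j(K)}\beta_j\le Cj(K)^{1-1/p}. \tag{3.7}$$

*Step 3: the rate.* Let $K$ be large. If $j(K)\ge K\log_2K$, then $e_K\le CK^{-K}$, which is sufficient. Otherwise, set $\eta=K^{-1/p}\ln K$. By (3.4), (3.6), and (3.7),

$$\sum_{k<K}\ln(1+\delta_k/\eta)\le o(K)+CK(\ln K)^{-1/p}=o(K).$$

Theorem 1 and Step 1 show that all but $o(K)$ of the indices $k<K$ satisfy both $k,k+1\in\mathcal K$ and $E_{k+1}\le700\eta^2E_k$. By (3.5), we have $e_{k+1}\le C\eta e_k$ for these indices. For the remaining ones, $e_{k+1}\le e_k$. Hence, $e_K\le(C\eta)^{K-o(K)}e_0$, and the theorem follows.

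**Remark 1.** Suppose that $\alpha_k$ is found by the usual doubling and bisection, starting from 1. Then the first $K$ iterations use $K+o(K)$ evaluations of $\varphi$ and $\varphi'$.

Indeed, the first condition in (1.4) fails for $\alpha>Ce_k/\|d^k\|$. The lower end of a bracket satisfies the first condition and violates the second. The Lipschitz continuity of $\varphi'$ on $S$ therefore keeps the length of the bracket above $\gamma_ke_k/(C\|d^k\|)$. Since $\|r^k\|/\|d^k\|=t_k\gamma_k$ and $|\ln t|\le1+\omega(t)$, the number of trials is $O(1+\omega(t_k)+\kappa_k)$. By (3.4), these numbers sum to $o(K)$ over the iterations with $\alpha_k\ne1$.

We now show that the assumptions on $w^*$ hold for almost all perturbations. The next lemma is a variant of known characterizations of smoothness by local affine approximation (cf. [14]). We include a proof of the form needed here. The symbol $\mathcal B(w,\varrho)$ denotes the closed ball of radius $\varrho$ around $w$.

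**Lemma 1.** *Let $\varphi$ have a locally Lipschitzian gradient on an open set $\Omega\subset\mathbb R^\nu$, and let $p>\max\{2,\nu\}$. Then $\varphi'$ is $p$-linearizable at almost every point of $\Omega$.*

**Proof.** Multiplying $\varphi$ by smooth cutoff functions, we can assume that $F=\varphi'$ is Lipschitzian on $\mathbb R^\nu$ and has compact support. Let $F_j$ be the convolution of $F$ with a fixed smooth, even, compactly supported mollifier rescaled by $2^{-j}$. The matrices $F_j'(w)$ are symmetric. Put $D_{-1}=F_0$ and $D_i=F_{i+1}-F_i$ for $i\ge0$.

The functions $2^iD_i$, $D_i'$, and $2^{-i}D_i''$ are bounded uniformly in $i$. For $i\ge0$, the Fourier multiplier taking $F$ to $D_i$ is $O(\min\{t^2,t^{-2}\})$, where $t=2^{-i}\|\xi\|$. By the Plancherel theorem, the squared $L^2$ norms of these three functions have a sum over $i\ge0$ not exceeding $C\|F'\|_{L^2}^2$. Since $p\ge2$, it follows that

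$$\sum_iN_i^p<\infty,\qquad N_i=2^i\|D_i\|_{L^p}+\|D_i'\|_{L^p}+2^{-i}\|D_i''\|_{L^p}.$$

Let $\beta_j(w)$ be the least constant for which (3.1) holds at $w$ with $J_j=F_j'(w)$. Then

$$\beta_j(w)\le\sum_{i<j}\operatorname*{osc}_{\mathcal B(w,2^{-j})}D_i'+2^{j+1}\sum_{i\ge j}\sup_{\mathcal B(w,2^{-j})}\|D_i\|. \tag{3.8}$$

For $p>\nu$, a smooth mapping $U$, and a ball $Q$ of radius $\varrho$, Morrey's inequality (see [16]) gives

$$\operatorname*{osc}_QU\le C\varrho^{1-\nu/p}\|U'\|_{L^p(Q)},\qquad \sup_Q\|U\|\le C\varrho^{-\nu/p}\left(\|U\|_{L^p(Q)}+\varrho\|U'\|_{L^p(Q)}\right).$$

Apply the first estimate to the first sum in (3.8). In the second sum, apply the second estimate to balls of radius $2^{-i}$ contained in $\mathcal B(w,2^{1-j})$. Taking $L^p$ norms with respect to $w$ and using the Fubini theorem, we obtain

$$\|\beta_j\|_{L^p}\le C\sum_{i<j}2^{-(j-i)}N_i+C\sum_{i\ge j}2^{-(i-j)(1-\nu/p)}N_i.$$

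Young's inequality for sequences yields $\sum_j\|\beta_j\|_{L^p}^p<\infty$. Thus, $\sum_j\beta_j(w)^p<\infty$ for almost all $w$, and the lemma is proved.

Let $Z$ consist of the points of $\Omega$ at which $\varphi'$ is not differentiable, has a singular derivative, or fails to be $p$-linearizable for some rational $p>\max\{2,\nu\}$. By the Rademacher theorem and Lemma 1, $\det\varphi''=0$ almost everywhere on $Z$. By the area formula (see [16]), the measure of $\varphi'(Z)$ is at most $\int_Z|\det\varphi''|=0$. If $b\notin-\varphi'(Z)$, then no minimizer of $\varphi+\langle b,\cdot\rangle$ belongs to $Z$. Letting $p$ decrease to $\max\{2,\nu\}$ in Theorem 2, we obtain the following statement.

**Theorem 3.** *Let $\varphi:\mathbb R^\nu\to\mathbb R$ be convex and have a locally Lipschitzian gradient on an open set $\Omega$. Then almost every $b\in\mathbb R^\nu$ has the following property. Let $w^0$ be any point whose level set for $\varphi+\langle b,\cdot\rangle$ is a compact subset of $\Omega$, and let $B_0$ be any symmetric positive definite matrix. Then every BFGS sequence for $\varphi+\langle b,\cdot\rangle$ converges to the unique minimizer $w^*$ of this function and satisfies* (1.5).

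## 4. CONVERGENCE OF THE BFGS MULTIPLIER METHOD

The augmented Lagrangian can be written as

$$L_c(x,w;b)=\min_u\Big\{f(x)+\langle w,u-b\rangle+\frac c2\|u-b\|^2\ \Big|\ h(x)=u_1,\ g(x)\le u_2\Big\}. \tag{4.1}$$

Expanding the square, we find that

$$\varphi_b(w)=\varphi_0(w-cb)+\langle b,w-cb\rangle+\frac c2\|b\|^2. \tag{4.2}$$

Up to a translation and an additive constant, a change of the right-hand side is thus a linear perturbation of the single function $\varphi_0$. It remains to verify the assumptions of Theorem 3 for this function.

Let $x^k$ be a minimizer in (1.2) for $w=w^k$, and let $u^k$ be the corresponding minimizer in (4.1). Then $r^k=b-u^k$, so the constraint violation at $x^k$ is at most $\|r^k\|$.

First, consider setting (C). Denote the optimal value of (1.1) with the right-hand side $u$ by $V(u)$. The boundedness of the solution set means that the objective function and the constraints have no common direction of recession. Hence, $V$ is a closed proper convex function, and its finite values are attained (see [17, Theorem 9.2]). By (4.1),

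$$\varphi_0(w)=\Big(V+\frac c2\|\cdot\|^2\Big)^*(-w), \tag{4.3}$$

where the asterisk denotes the convex conjugate. Therefore, the minimum in (1.2) is attained, and $\varphi_0'$ is Lipschitzian on $\mathbb R^\nu$ with the constant $1/c$.

The minimizers of $\varphi_b$ form the set $-\partial V(b)$ of Lagrange multipliers, and its value at these points is $-V(b)$. Its level sets are compact if $b$ is interior to $\operatorname{dom}V$, and the boundary of this convex set has measure zero. Finally,

$$f(x^k)=-\varphi_b(w^k)+\langle w^k,r^k\rangle-\frac c2\|r^k\|^2.$$

Theorem 3 with $\Omega=\mathbb R^\nu$ now gives the following result.

**Theorem 4.** *Assume* (C), *and fix any $c>0$. For almost every $b$ for which problem* (1.1) *is feasible, it has a unique Lagrange multiplier $w^*$, and the BFGS multiplier method satisfies* (1.5) *for all $w^0$ and all symmetric positive definite $B_0$. The constraint violation at $x^k$ and the error $|f(x^k)-V(b)|$ are $O(\|w^k-w^*\|)$.*

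We turn to setting (L), where two known facts are used. First, $\bar x$ is a strict local solution for $b=0$ (see [18]). We take $X$ so small that $\bar x$ is the only solution in $X$. Second, the Karush–Kuhn–Tucker (KKT) system is strongly metrically regular at $(\bar x,\bar w)$ (see [3, Section 3]). In particular, for every small right-hand side $u$, there is exactly one KKT pair $(x(u),w(u))$ in a fixed neighborhood of $(\bar x,\bar w)$. This pair is Lipschitzian in $u$ with some constant $\ell$.

Let $\Omega$ be the open unit ball around $\bar w$. For $w\in\Omega$ and $b=0$, consider any minimizing pair $(x,u)$ in (1.2), (4.1). Comparison with $(\bar x,0)$ gives

$$f(x)+\langle w,u\rangle+\frac c2\|u\|^2\le f(\bar x).$$

Since $X$ is compact, it follows that $u\to0$ and $x\to\bar x$ as $c\to\infty$, uniformly in $w\in\Omega$. For large $c$, the point $x$ is interior to $X$. Its stationarity means that $(x,w+cu)$ is a KKT pair for the right-hand side $u$. The linear independence condition implies that $w+cu\to\bar w$. Thus, for all large $c$,

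$$x=x(u),\qquad w+cu=w(u). \tag{4.4}$$

Fix such a value $c>\ell$. If $u$ and $\tilde u$ correspond to $w,\tilde w\in\Omega$, then (4.4) yields

$$\|u-\tilde u\|\le\frac{\|w-\tilde w\|}{c-\ell}.$$

Since $-u$ is a subgradient of the convex function $\varphi_0$ at $w$, this function has a Lipschitzian gradient on $\Omega$.

Relation (4.4) also shows that $u=0$ if and only if $w=\bar w$. Hence, $\bar w$ is the unique minimizer of $\varphi_0$. For small $b$ and $w^0$ near $\bar w$, the level set of $\varphi_0+\langle b,\cdot\rangle$ determined by $w^0-cb$ is then a compact subset of $\Omega$. By (4.2) and (4.4), the minimizer of $\varphi_b$ is $w(b)$, and $x^k=x(b-r^k)$. Applying Theorem 3, we arrive at the following counterpart of [3, Theorem 2].

**Theorem 5.** *Assume* (L). *There exists $\bar c>0$ such that, for every fixed $c\ge\bar c$, one can find $\delta>0$ with the following property. For almost every $b\in\mathcal B(0,\delta)$, every $w^0\in\mathcal B(\bar w,\delta)$, and every symmetric positive definite $B_0$, the BFGS multiplier method satisfies* (1.5) *with $w^*=w(b)$. Moreover, $\|x^k-x(b)\|=O(\|w^k-w(b)\|)$.*

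With the line search of Remark 1, the first $K$ iterations in Theorems 4 and 5 require $K+o(K)$ minimizations of the augmented Lagrangian.

## 5. SHARPNESS OF THE RATE

We add small bumps at all scales to a quadratic function. Similar examples are known in the theory of uniform affine approximation (cf. [19]), and a perturbed quadratic function is used in [20] to realize one prescribed BFGS trajectory. In our case, a single function must serve a set of right-hand sides of positive measure.

**Theorem 6.** *Let $\nu\ge2$, and let $\sigma_1$ and $\sigma_2$ be given. There exist a strongly convex function $\varphi:\mathbb R^\nu\to\mathbb R$ with a Lipschitzian gradient and a set of vectors $b$ of positive measure with the following property. For each such $b$, there are points $w^0$ arbitrarily close to the minimizer $w^*$ of $\varphi+\langle b,\cdot\rangle$ from which the BFGS method with $B_0=I$ takes only unit steps and satisfies*

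$$\lim_{k\to\infty}\frac{\ln\|w^k-w^*\|}{k\ln k}=-\frac1\nu. \tag{5.1}$$

**Proof.** *Step 1: the function.* Take a smooth function $\chi$ supported in $\mathcal B(0,2)$ such that $\|\chi''\|\le1/2$ everywhere and $\chi(w)=\zeta\|w\|^2/2$ on $\mathcal B(0,1)$ for some $\zeta>0$. Put $R=(2+6\nu)/\zeta$. We first choose a small number $\tau>0$ depending only on $\nu$ and then a large integer $k_0$. For $k\ge k_0$, set

$$\theta_k=\frac{k^{-1/\nu}}{\ln k},\qquad \varepsilon_{k_0}=1,\qquad \varepsilon_{k+1}=\theta_k\varepsilon_k,\qquad \varrho_k=R\varepsilon_{k+1},\qquad \Lambda_k=\frac{\tau\varepsilon_k}{\sqrt\nu}\mathbb Z^\nu.$$

For large $k_0$, we have $R\theta_k^{1/2}\le\tau/2$, and the balls $\mathcal B(a,2\varrho_k)$, $a\in\Lambda_k$, are pairwise disjoint for each $k$. Call $a\in\Lambda_k$ *retained* if its ball meets none of the balls $\mathcal B(\tilde a,2\varrho_j)$ with $\tilde a\in\Lambda_j$ and $j<k$. Define

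$$\varphi(w)=\frac12\|w\|^2+\sum_{k\ge k_0}\ \sum_{\text{retained }a\in\Lambda_k}\varrho_k^2\,\chi\Big(\frac{w-a}{\varrho_k}\Big).$$

The bumps have disjoint supports, so the partial sums over $k$ have Hessians between $I/2$ and $3I/2$. These sums and their gradients converge uniformly. Hence, $\varphi$ is strongly convex with the modulus $1/2$, and $\varphi'$ is Lipschitzian with the constant $3/2$.

Let $Y$ be the unit cube with all the balls $\mathcal B(a,3\varrho_k)$, $a\in\Lambda_k$, $k\ge k_0$, removed. The removed measure is at most $C(R/\tau)^\nu\sum_{k\ge k_0}\theta_k^\nu$. The series converges because $\nu\ge2$. Thus, $Y$ has positive measure for large $k_0$.

Fix $w^*\in Y$ and set $b=-w^*$. Since $\varphi'(w^*)=w^*$, this point minimizes $\varphi+\langle b,\cdot\rangle$. Move the origin to $w^*$, keeping the notation for the shifted lattices. Up to a constant, the objective function is now $\|w\|^2/2$ plus the bumps. Denote its gradient by $F$.

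Every $a\in\Lambda_k$ with $\|a\|\le2\varepsilon_k$ is retained. Indeed, its ball lies in $\mathcal B(0,3\varepsilon_k)$, while the balls with $j<k$ are at a distance of at least $\varrho_{k-1}=R\varepsilon_k$ from the origin. For such $a$,

$$F(w)=w+\zeta(w-a),\qquad w\in\mathcal B(a,\varrho_k). \tag{5.2}$$

*Step 2: the induction hypothesis.* Let $\{i_k\}$ be the sequence of period $2\nu^2$ obtained by repeatedly listing all ordered pairs of elements of $\{1,\dots,\nu\}$. Number the iterations from an arbitrary $k_1\ge k_0$. We construct:

- vectors $v_k$ equal, up to sign, to the $i_k$th coordinate vector;
- points $a_k\in\Lambda_k$ with $\|a_k-\varepsilon_kv_k\|\le\tau\varepsilon_k/2$, and the balls $Q_k=\mathcal B(a_k,\varrho_k)$;
- symmetric matrix functions $H_k$ on $Q_k$, which will give the values of $B_k^{-1}$.

These objects will have two properties:

(a) $H_k$ is Lipschitzian with the constant $\theta_k^{1/2}/\varepsilon_k$;

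(b) all entries of $\Delta_k=(H_k(a_k)-I)/\theta_k$ have modulus at most 2.

Start with $H_{k_1}\equiv I$ and either sign of $v_{k_1}$. Properties (a) and (b) imply that

$$\|H_k(w)-H_k(a_k)\|\le\tau\theta_k,\qquad \|H_k(w)-I\|\le3\nu\theta_k,\qquad w\in Q_k. \tag{5.3}$$

*Step 3: reaching the next ball.* By (5.2), the unit step from $w\in Q_k$ leads to

$$w-H_k(w)F(w)=-\zeta(w-a_k)-G(w),\qquad G(w)=(H_k(w)-I)F(w).$$

On $Q_k$, we have $\|F\|\le2\varepsilon_k$. Hence, $\|G\|\le6\nu\varepsilon_{k+1}$, and $G$ has a Lipschitz constant $O(\theta_k^{1/2})$, which is less than $\zeta/2$ for large $k_0$.

By the choice of $R$, for every $w^+\in\mathcal B(0,2\varepsilon_{k+1})$, the mapping $w\mapsto a_k-(w^++G(w))/\zeta$ is a contraction of $Q_k$ into itself. Its fixed point $W_k(w^+)$ is Lipschitzian in $w^+$ with the constant $2/\zeta$. The unit step from this point leads exactly to $w^+$.

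For either sign of $v_{k+1}$, we have $Q_{k+1}\subset\mathcal B(0,2\varepsilon_{k+1})$. For $w^+\in Q_{k+1}$, put

$$w=W_k(w^+),\qquad H=H_k(w),\qquad s=w^+-w,\qquad y=F(w^+)-F(w),$$

and define $H_{k+1}$ by the inverse form of update (1.3):

$$H_{k+1}(w^+)=H+\frac{\xi s^{\mathrm T}+s\xi^{\mathrm T}}{\langle s,y\rangle}-\frac{\langle\xi,y\rangle}{\langle s,y\rangle^2}ss^{\mathrm T},\qquad \xi=s-Hy=-HF(w^+). \tag{5.4}$$

With absolute constants in the remainders,

$$s=-\varepsilon_k(v_k+O(\tau)),\qquad y=-\varepsilon_k(v_k+O(\tau)),\qquad \xi=-\varepsilon_{k+1}(v_{k+1}+O(\tau)). \tag{5.5}$$

The right-hand side of (5.4) is a smooth function of $(H,s/\varepsilon_k,y/\varepsilon_k)$ near $(I,-v_k,-v_k)$. Therefore, $H_{k+1}$ has a Lipschitz constant $C/\varepsilon_k=C\theta_k/\varepsilon_{k+1}$, where $C$ depends only on $\nu$ and $\zeta$. For large $k_0$, this gives (a) with the index $k+1$.

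*Step 4: the choice of sign.* By (5.3)–(5.5) and the relation $\theta_k/\theta_{k+1}\to1$,

$$\Delta_{k+1}=\Delta_k+U_k+O(\tau),\qquad U_k=v_{k+1}v_k^{\mathrm T}+v_kv_{k+1}^{\mathrm T}-\langle v_{k+1},v_k\rangle v_kv_k^{\mathrm T}.$$

We take $\tau$ so small that the entries of the remainder have modulus at most $1/(2\nu^2)$. The matrix $U_k$ has the entry $1$ or $-1$ in positions $(i_k,i_{k+1})$ and $(i_{k+1},i_k)$, which may coincide, and zeros elsewhere. Choose the sign of $v_{k+1}$ so that the product of this entry and the corresponding entry of $\Delta_k$ is nonpositive.

Adding $U_k$ then takes the selected entry of $\Delta_k$ from $[-2,2]$ into $[-1,1]$. Every position is selected at least once in any $2\nu^2$ consecutive steps, and the remainders accumulated over that many steps amount to at most 1. Since $\Delta_{k_1}=0$, property (b) persists. The induction is complete.

*Step 5: the trajectory.* The nonempty compact sets $(W_{k_1}\circ\dots\circ W_{k-1})(Q_k)$ are nested, so they have a common point. By construction, the BFGS trajectory with unit steps that starts at this point with the identity matrix satisfies $w^k\in Q_k$ for all $k\ge k_1$.

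Along this trajectory, $F(w^k)=w^k+O(\varrho_k)$, $s^k=-w^k+O(\varrho_k)$, and the objective value is $\|w^k\|^2/2+O(\varrho_k^2)$. Since $\varrho_k=R\theta_k\varepsilon_k$, the unit steps satisfy (1.4) if $k_0$ is large.

Finally, $\varepsilon_k/2\le\|w^k\|\le2\varepsilon_k$ and $\ln\varepsilon_k=-(1/\nu+o(1))k\ln k$. This proves (5.1). Since $k_1$ is arbitrary, the starting point can be taken as close to $w^*$ as desired. The theorem is proved.

The example carries over to the multiplier method. Given $c>0$, set $\Phi=\varphi/(2c)$ and consider the problem

$$f(x)=\Phi^*(-x)-\frac c2\|x\|^2\longrightarrow\min,\qquad x=b.$$

The function $\Phi^*$ has a Lipschitzian gradient and is strongly convex with the modulus $4c/3$. Hence, $f$ is strongly convex and has a Lipschitzian gradient. By (4.3), the dual function $\varphi_0$ equals $\Phi$. Thus, with $B_0=I/(2c)$ and suitable $w^0$, the BFGS multiplier method satisfies (5.1) for a set of right-hand sides of positive measure.

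The construction also shows that an exceptional set is unavoidable. Take $\theta_k$ equal to a sufficiently small constant, and place bumps only at the points $a\in\Lambda_k$ with $\varepsilon_k/2\le\|a\|\le2\varepsilon_k$. Their supports are disjoint and avoid the origin. Steps 2–5 then apply with $b=0$ and give a trajectory with $\varepsilon_k/2\le\|w^k\|\le2\varepsilon_k$, which converges only linearly.

To conclude, in settings (C) and (L), for almost all right-hand sides covered by Theorems 4 and 5, superlinear convergence requires neither a growing penalty parameter nor linearized constraints in the subproblems. The estimate obtained is asymptotic, concerns the R-rate, and assumes exact minimization of the augmented Lagrangian. We have not proved Q-superlinear convergence. Since the starting points in Theorem 6 depend on $b$, it also remains open whether a better exponent holds for almost all starting points.
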